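# One Orbit Is Enough: Short Proofs of Out-of-Distribution Gains from Self-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained to iterate longer may improve out of distribution (OOD) while its in-distribution (ID) loss stays flat. Xue, Zhang, Huang, Sahai and Mirzasoleiman (2026) establish this effect in three theorems, and we give shorter, self-contained proofs of all three. The largest simplification concerns their cycle-task theorem, originally proved with eight lemmas, Dirichlet's theorem and the divergence of the sum of prime reciprocals. We obtain its uniqueness claim in one paragraph by following a single orbit, and its density claim by elementary algebra and the harmonic series. The argument also removes the lower bound on the number of iterations: on any cycle of odd length, two iterations suffice. For their general theorem on regularized shortcuts, one application of Cauchy–Schwarz gives the upper bound with a smaller constant.

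## 1 Introduction

Chain-of-thought models and looped Transformers both run one learned map several times before answering. If only the answer is supervised, the number of iterations $k$ determines which predictors are available to the learner. Two values of $k$ can then give the same training loss and very different behavior on new data.

Xue et al. (2026) make this precise in three settings: a cycle task (their Theorem 3.2), a linear transformer (their Theorem 3.3), and a general model with regularized shortcuts (their Theorem 3.5). The first has the longest proof. It says that, for most $k$, the mere requirement of being a $k$-fold iterate determines a label that the training data never reveal. Their proof bounds the height of large iterates, lists the interpolants of small height, and decides which of them have $k$-th roots. It then uses analytic number theory to find a suitable domain size. This raises a question:

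> *How much of this machinery is needed to see that self-iteration selects the right predictor?*

Very little is needed, for two reasons. (i) If $f^k$ fits the training data, then one orbit of $f$, sampled every $k$ steps, visits the whole domain. Locating the second point of the orbit among these samples forces $f$ to be a permutation. No classification of interpolants is required. (ii) For a suitable domain size, the main set of bad exponents has many disjoint dilates, so its density is small. The prime that serves as the domain size can be constructed in a few lines.

We also reprove the other two theorems in full. There we keep the original strategies, and the savings are smaller. A scalar recursion and a comparison of two integrals handle the linear transformer. Working with norms rather than squared norms reduces the shortcut upper bound to one chain of inequalities and improves its constant. No proof below relies on a result of Xue et al.

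## 2 Related Work

**Self-iteration and OOD generalization.** The three settings and theorems are due to Xue et al. (2026), whose proofs are the only earlier ones we know. Their linear transformer adapts a model of Huang et al. (2025). We retain four of their steps: the modular-inverse root of a cycle, the choice of a prime $n$ for which $n-1$ has many small divisors, the solution of the scalar interpolation equations, and the competitors and lower bound in the shortcut theorem. Transferring error between distributions by the triangle inequality is standard in domain adaptation (Ben-David et al., 2010).

**Iterative roots.** The study of $f^k=g$ through orbits goes back at least to Isaacs (1950). Snowden and Howie (1982) and Higgins (1986) treat square roots on finite sets. Bhat and Gopalakrishna (2021, 2022) exclude roots by counting preimages, without assuming that the order of the root is large. Our orbit argument is an elementary instance of this tradition. Its advantage here is that it excludes all wrong interpolants at once.

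**Elementary number theory.** Our construction of a prime congruent to $1$ modulo $M$ is the classical cyclotomic argument, and we claim no novelty for it. See Grinberg (2025, §6.6.9) for an exposition and Meštrović (2012) for its history. We write it out so that no difficulty is left inside a citation. The dilation step is a counting form of the familiar inequality $\varphi(N)\sigma(N)\le N^2$ (Hardy and Wright, 1979).

## 3 Elementary Arguments Suffice for OOD Gains Without ID Gains

This section states the results and outlines the arguments. Complete proofs are in Appendices A–C.

**Notation.** The training and test distributions are $\mathcal P$ and $\mathcal Q$, with population losses $L_{\mathcal P}$ and $L_{\mathcal Q}$. For a self-map $f$, we write $f^k$ for its $k$-fold composition. The lower density of a set $A$ of positive integers is
$$\operatorname{dens}(A)=\liminf_{N\to\infty}\frac{|A\cap\{1,\dots,N\}|}{N}.$$

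### 3.1 Iteration Alone Can Select a Better Predictor

#### 3.1.1 Example: One orbit determines the missing label

**The task.** Let $S$ be a set of $n\ge3$ points, let the target $z:S\to S$ be an $n$-cycle, and fix $q\in S$. Take $\mathcal P$ uniform on $S\setminus\{q\}$ and $\mathcal Q$ concentrated at $q$. The loss and hypothesis class are
$$L_{\mathcal D}(g)=\Pr_{x\sim\mathcal D}[g(x)\ne z(x)],\qquad \mathcal F_k=\{f^k \mid f:S\to S\}.$$
When $k=1$, the training loss says nothing about the value at $q$.

**Good exponents.** Call $k\ge1$ *good for $n$* if $\gcd(k,n)=1$ and $\gcd(k,n-1)>1$. Let $\mathcal K_n$ be the set of good $k\ge n-1$.

**Theorem 3.1** (contains Theorem 3.2 of Xue et al.)**.**

1. *For every $\varepsilon>0$, some prime $n\ge3$ satisfies $\operatorname{dens}(\mathcal K_n)\ge1-\varepsilon$.*
2. *For every $n\ge3$, every $n$-cycle $z$, every $q\in S$ and every $k$ that is good for $n$,*
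$$\operatorname*{arg\,min}_{g\in\mathcal F_k}L_{\mathcal P}(g)=\{z\}.$$
*In particular, the minimizer has zero OOD loss.*

**Proof road map.** Suppose that $f^k$ fits the training data. We show that $f$ has a cycle through at least $n-1$ points, and that the length of this cycle is coprime to $k$. Goodness excludes length $n-1$, so $f$ is a permutation, and only one value remains for $f^k(q)$. For the density, we arrange that $1,\dots,m$ all divide $n-1$. The set $B$ of integers coprime to $n-1$ then has disjoint dilates $B,2B,\dots,mB$, which bounds its density by $1/(1+\frac12+\dots+\frac1m)$. See Appendix A.

Part 2 does not assume $k\ge n-1$. For instance, with $n=2311$, the example chosen by Xue et al., their guarantee starts at $k=2310$. Ours already covers $k=2,\dots,12$.

#### 3.1.2 Example: One scalar recursion describes the linear transformer

**The model.** A token is a vector $(x,y,\theta,c)$ with $x,\theta\in\mathbb R^d$ and $y,c\in\mathbb R$. A dataset $(x_i,y_i)_{i\le n}$ is encoded by the tokens $n^{-1/2}(x_i,y_i,0,0)$, followed by $(0,0,0,1)$. The parameters $V,W\in\mathbb R^{d\times d}$ act through
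$$\tilde V(x,y,\theta,c)=(0,0,Vx,0),\qquad \tilde W(x,y,\theta,c)=(W\theta,-c,0,0).$$
If the current tokens are the columns of $Z$ and the last one is $e$, the model appends $e+\tilde VZZ^\top\tilde We$. The prediction $\theta_k$ is the third block of the $k$-th appended token, and $\theta_0=0$. The class $\mathcal F_k$ consists of these predictors with $V,W$ simultaneously orthogonally diagonalizable.

**Data and loss.** Draw $\beta\sim\mathcal N(0,I)$ and, independently, a scale $\gamma$. Then draw i.i.d. $x_i\sim\mathcal N(0,\gamma I)$ and set $y_i=x_i^\top\beta$. Under $\mathcal P$, the scale is uniform on two distinct positive numbers $\gamma_1,\gamma_2$. Under $\mathcal Q$, it equals a fixed $\gamma_{\mathcal Q}\in(0,\gamma_1+\gamma_2)\setminus\{\gamma_1,\gamma_2\}$. The loss is $\mathbb E\|\lim_{n\to\infty}\theta_k-\beta\|^2$.

**Gradient descent.** Put $R(\theta)=\frac1n\sum_i(x_i^\top\theta-y_i)^2$. Let $\Theta_{\rm GD}$ be the set of pairs $(V,W)$ for which some $\eta>0$ gives $\theta_{t+1}=\theta_t-\eta\nabla R(\theta_t)$ for all datasets and all $t\ge0$.

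**Theorem 3.2** (Theorem 3.3 of Xue et al.)**.** *Put $a=(\gamma_1+\gamma_2)/2$ and $b=|\gamma_1-\gamma_2|/2$. For even $k\ge2$, every minimizer $f_k^\star$ of $L_{\mathcal P}$ over $\mathcal F_k$, with parameters $(V,W)$, satisfies*

1. $L_{\mathcal P}(f_k^\star)=0$;
2. $L_{\mathcal Q}(f_k^\star)=d\left(\dfrac{(a-\gamma_{\mathcal Q})^k-b^k}{a^k-b^k}\right)^2$;
3. $\inf_{(V',W')\in\Theta_{\rm GD}}\big(\|V-V'\|_F^2+\|W-W'\|_F^2\big)=d\,(b/a)^{2k}$.

*The quantities in 2 and 3 are strictly decreasing along even $k$.*

Appendix B diagonalizes before unrolling the recursion, which avoids matrix series, and proves monotonicity without differentiation.

### 3.2 One Chain of Inequalities Controls Regularized Shortcuts

**The setting.** The target $z$ now takes values in a real Hilbert space. Write $\|u\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}\|u(x)\|^2$ and $L_{\mathcal D}(f)=\|f-z\|_{\mathcal D}^2$. Fix a structured class $\mathcal G_k$ and a shortcut class $\mathcal H_k$, both containing $0$. Let $R_G,R_H$ be nonnegative penalties that vanish at $0$. The learner returns $\hat f=\hat g+\hat h$, where $(\hat g,\hat h)$ minimizes
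$$J(g,h)=L_{\mathcal P}(g+h)+R_G(g)+R_H(h)$$
over $\mathcal G_k\times\mathcal H_k$. Set
$$\epsilon_k=\min_{g\in\mathcal G_k}L_{\mathcal P}(g),\qquad \delta_k=\min_{h\in\mathcal H_k}J(0,h).$$

**Assumption 3.3** (Assumption 3.4 of Xue et al.)**.** There are constants $\gamma\ge1$, $C>0$ and $a_{\mathcal P},a_{\mathcal Q},\rho_k\ge0$ such that:

- **(a)** $\gamma^{-1}L_{\mathcal P}(g)\le L_{\mathcal Q}(g)\le\gamma L_{\mathcal P}(g)$ for all $g\in\mathcal G_k$;
- **(b)** $L_{\mathcal Q}(\hat g+\hat h)\ge C\,L_{\mathcal Q}(\hat g)$ for every minimizer $(\hat g,\hat h)$;
- **(c)** $\|h\|_{\mathcal D}^2\le a_{\mathcal D}R_H(h)$ for all $h\in\mathcal H_k$ and $\mathcal D\in\{\mathcal P,\mathcal Q\}$;
- **(d)** some $g_k^\star\in\mathcal G_k$ has $L_{\mathcal P}(g_k^\star)=\epsilon_k$ and $R_G(g_k^\star)\le\rho_k$.

**Theorem 3.4** (contains Theorem 3.5 of Xue et al.)**.** *Under Assumption 3.3, every minimizer satisfies*
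$$L_{\mathcal P}(\hat f)\le\delta_k,\qquad \frac C\gamma\,\epsilon_k\le L_{\mathcal Q}(\hat f)\le C_*(\epsilon_k+\rho_k),$$
*where $C_*=\gamma+(\sqrt{\gamma a_{\mathcal P}}+\sqrt{a_{\mathcal Q}})^2$.*

Since $C_*\le\gamma+2\gamma a_{\mathcal P}+2a_{\mathcal Q}$, this improves the original constant $4\gamma+4\gamma a_{\mathcal P}+2a_{\mathcal Q}$. In the numerical example of Xue et al., $\gamma=1$ and $a_{\mathcal P}=a_{\mathcal Q}=781.25$, so the constant falls from $4691.5$ to $3126$. Appendix C gives the proof and shows that $C_*$ is optimal whenever $a_{\mathcal P}\ge1$.

## 4 Conclusion and Discussion

The cycle-task theorem follows from one orbit, one elementary choice of prime and one family of disjoint sets. The other two theorems reduce to a scalar recursion and a norm estimate.

The shorter proof also clarifies what the cycle task shows. The size of $k$ plays no role in Theorem 3.1(2), which uses only the common factors of $k$ with $n$ and $n-1$. The task therefore demonstrates that iteration can create a useful inductive bias, but it does not show that this bias strengthens as $k$ grows. Monotone improvement comes from the linear transformer example. We do not revisit the experiments of Xue et al.

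## References

- Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J. W. A theory of learning from different domains. *Machine Learning* 79, 2010.
- Bhat, B. V. R. and Gopalakrishna, C. Iterative square roots of functions. arXiv:2105.02171, 2021.
- Bhat, B. V. R. and Gopalakrishna, C. The non-iterates are dense in the space of continuous self-maps. arXiv:2208.04093, 2022.
- Grinberg, D. An introduction to the algebra of rings and fields. arXiv:2508.13165, 2025.
- Hardy, G. H. and Wright, E. M. *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press, 1979.
- Higgins, P. M. A method for constructing square roots in finite full transformation semigroups. *Canadian Mathematical Bulletin* 29, 1986.
- Huang, J., Wang, Z., and Lee, J. D. Transformers learn to implement multi-step gradient descent with chain of thought. *ICLR*, 2025.
- Isaacs, R. Iterates of fractional order. *Canadian Journal of Mathematics* 2, 1950.
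- Meštrović, R. Euclid's theorem on the infinitude of primes: a historical survey of its proofs. arXiv:1202.3670, 2012.
- Snowden, M. and Howie, J. M. Square roots in finite full transformation semigroups. *Glasgow Mathematical Journal* 23, 1982.
- Xue, Y., Zhang, A., Huang, J., Sahai, A., and Mirzasoleiman, B. Beyond what seems necessary: Hidden gains from scaling training-time reasoning length under outcome supervision. arXiv:2602.00927, 2026.

## Appendix A. Proof of Theorem 3.1

### A.1 The minimizer for fixed $n$ and $k$

Let $k$ be good for $n$, so that $k\ge2$. Choose $a\ge1$ with $ak\equiv1\pmod n$. Then $z=(z^a)^k\in\mathcal F_k$, so the minimizers are exactly the maps $f^k$ that agree with $z$ outside $q$.

Take such an $f$ and put $r=z(q)$. The list $r,z(r),\dots,z^{n-1}(r)=q$ exhausts $S$, and it is generated without evaluating $z$ at $q$. Hence
$$S=\{r,\ f^k(r),\ f^{2k}(r),\ \dots,\ f^{(n-1)k}(r)\}.\tag{1}$$
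The point $y=f(r)$ differs from $r$, since otherwise (1) gives $S=\{r\}$. Thus, for some $j\ge1$,
$$y=f^{jk}(r)=f^{jk-1}(y).$$
As $jk-1\ge1$, the point $y$ lies on a cycle of $f$ whose length $\ell$ divides $jk-1$. In particular $\gcd(k,\ell)=1$, so $\ell\ne n-1$. By (1), every point other than $r$ is reached from $y$ under $f$, and so lies on this cycle. Therefore $\ell\ge n-1$, which leaves $\ell=n$. So $f^k$ is a permutation. It agrees with the permutation $z$ at $n-1$ points, and hence equals $z$. This proves part 2.

### A.2 Most exponents are good

Write $H_m=1+\frac12+\dots+\frac1m$. Choose $m\ge3$ with $1/m+1/H_m\le\varepsilon$, and put $M=m!$.

**Step 1: a prime $n\equiv1\pmod M$.** We use Gauss's lemma: if a monic integer polynomial is a product of two monic rational polynomials, then both have integer coefficients. Let $P$ be the minimal polynomial of $\zeta=e^{2\pi i/M}$ over $\mathbb Q$. Since $P$ divides $x^M-1$, it has integer coefficients. By the same lemma, $P(M)$ divides $Q(M)$ for every monic $Q\in\mathbb Z[x]$ with $Q(\zeta)=0$.

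The roots of $P$ have modulus $1$, so $|P(M)|\ge M-1>1$. Let $n$ be a prime factor of $P(M)$. Then $n\mid M^M-1$, so $n\nmid M$, and the multiplicative order $d$ of $M$ modulo $n$ divides $M$. If $d<M$, then
$$Q(x)=\frac{x^M-1}{x^d-1}=1+x^d+\dots+x^{M-d}$$
vanishes at $\zeta$. This gives $0\equiv Q(M)\equiv M/d\pmod n$, contradicting $n\nmid M$. Hence $d=M$, and Fermat's little theorem yields $M\mid n-1$.

**Step 2: disjoint dilates.** The set $B=\{k\ge1:\gcd(k,n-1)=1\}$ is periodic, so it has a density $\beta$. Each $j\in\{1,\dots,m\}$ divides $n-1$, so $\gcd(jk,n-1)=j$ for all $k\in B$. The periodic sets $B,2B,\dots,mB$ are therefore disjoint. Since $jB$ has density $\beta/j$, we get $\beta H_m\le1$.

An integer $k\ge n-1$ outside $\mathcal K_n$ is a multiple of the prime $n$ or belongs to $B$. Because $n>m$,
$$\operatorname{dens}(\mathcal K_n)\ge1-\frac1n-\frac1{H_m}\ge1-\varepsilon.$$
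This proves part 1. ∎

## Appendix B. Proof of Theorem 3.2

**Step 1: the scalar recursion.** The query token and all appended tokens have the form $(0,0,\theta_t,1)$, which is orthogonal to the range of $\tilde W$. Only the data tokens contribute to the update, so
$$\theta_{t+1}=\theta_t+\frac1nV\sum_i x_i(x_i^\top W\theta_t-y_i)=\theta_t+\tfrac12V\,\nabla R(W\theta_t).\tag{2}$$
By the strong law of large numbers and induction on $t$, the iterates converge almost surely as $n\to\infty$, and their limits obey $\theta_{t+1}=\theta_t+\gamma V(W\theta_t-\beta)$.

Work in a common orthonormal eigenbasis of $V$ and $W$. In a direction with eigenvalues $(v,w)$, the coordinate of $\theta_t$ is $c_t$ times that of $\beta$, where $c_0=0$ and $c_{t+1}=c_t+\gamma v(wc_t-1)$. This direction contributes $(1-c_k)^2$ to the loss at scale $\gamma$. Each step multiplies $1-wc_t$ by $1+\gamma vw$, so
$$1-wc_k=(1+\gamma vw)^k.\tag{3}$$

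**Step 2: interpolation.** If $vw=0$, then $c_k=-k\gamma v$, which cannot equal $1$ at both training scales. If $vw\ne0$, then by (3), $c_k=1$ at both scales exactly when
$$(1+\gamma_1vw)^k=(1+\gamma_2vw)^k=1-w.$$
The two bases are distinct and $k$ is even, so the first equality says that they sum to zero. The unique solution is
$$w=1-(b/a)^k,\qquad v=-\frac1{aw}.$$
Thus zero ID loss is attained, and only at $(V,W)=(vI,wI)$. This proves item 1. Substitution in (3) gives
$$1-c_k=\frac{(a-\gamma)^k-b^k}{a^k-b^k},$$
which proves item 2.

**Step 3: monotonicity.** Put $r=|1-\gamma_{\mathcal Q}/a|$ and $s=b/a$. These are distinct numbers in $[0,1)$; call the smaller $p$ and the larger $u$. Consider
$$T_k=\frac{u^k-p^k}{1-u^k}=\frac{\int_p^u(t/u)^{k-1}\,dt}{\int_u^1(t/u)^{k-1}\,dt}.$$
As $k$ grows, the top integral strictly decreases and the bottom one strictly increases. For even $k$, the error $|1-c_k|=|r^k-s^k|/(1-s^k)$ equals $T_k$ if $r<s$, and $T_k/(1+T_k)$ if $r>s$. Both strictly decrease.

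**Step 4: distance to gradient descent.** By (2), the pair $(-2\eta I,I)$ implements gradient descent with step size $\eta$. Conversely, suppose that $(V',W')$ does so. Take data with $\frac1n\sum_ix_ix_i^\top=I$ and $y_i=x_i^\top\beta$, where $\beta$ is arbitrary. The first step gives $\theta_1=-V'\beta=2\eta\beta$, so $V'=-2\eta I$. The second then gives $W'\theta_1=\theta_1$, so $W'=I$.

Since $v<0$, the element of $\Theta_{\rm GD}$ nearest to $(vI,wI)$ is $(vI,I)$. The squared distance is $d(1-w)^2=d(b/a)^{2k}$, which strictly decreases because $0<b<a$. ∎

## Appendix C. Proof of Theorem 3.4

Comparing $(\hat g,\hat h)$ with the pairs $(0,h)$ and $(g_k^\star,0)$ gives
$$L_{\mathcal P}(\hat f)+R_H(\hat h)\le\min\{\delta_k,\ \epsilon_k+\rho_k\},\tag{4}$$
which contains the ID bound. By (b) and (a), $L_{\mathcal Q}(\hat f)\ge C\,L_{\mathcal Q}(\hat g)\ge(C/\gamma)\epsilon_k$.

For the upper bound, put $e=\hat f-z$, so that $e-\hat h=\hat g-z$, and put $s=\sqrt{\gamma a_{\mathcal P}}+\sqrt{a_{\mathcal Q}}$. Then
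$$\|e\|_{\mathcal Q}\ \le\ \sqrt\gamma\,\|e-\hat h\|_{\mathcal P}+\|\hat h\|_{\mathcal Q}\ \le\ \sqrt\gamma\,\|e\|_{\mathcal P}+s\sqrt{R_H(\hat h)}\ \le\ \sqrt{(\gamma+s^2)(\epsilon_k+\rho_k)}.$$
The first step uses the triangle inequality and (a). The second uses the triangle inequality and (c). The third uses Cauchy–Schwarz and (4). Squaring finishes the proof. ∎

**Optimality of $C_*$ when $a_{\mathcal P}\ge1$.** Let $\mathcal P$ and $\mathcal Q$ be point masses at two different points, and write a real-valued function as its pair of values. With $t=\sqrt\gamma+s\sqrt{a_{\mathcal P}}$, take
$$z=(t,\ \sqrt\gamma\,t),\qquad h=(s\sqrt{a_{\mathcal P}},\ -s\sqrt{a_{\mathcal Q}}).$$
Let $\mathcal G_k=\{0,z\}$ and $\mathcal H_k=\{0,h\}$, with $R_G(z)=C_*$ and $R_H(h)=s^2$. Assumption 3.3 holds with $C=1$ and $\rho_k=C_*$, and $\epsilon_k=0$.

We have $J(0,h)=\gamma+s^2=C_*$, while $J(0,0)=t^2\ge C_*$ and $J(z,\cdot)\ge C_*$. So $(0,h)$ is a minimizer. Its OOD loss is
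$$(\sqrt\gamma\,t+s\sqrt{a_{\mathcal Q}})^2=(\gamma+s^2)^2=C_*(\epsilon_k+\rho_k),$$
which attains the upper bound.
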